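# Tight Trade-offs Between Regret and Preference Estimation in MNL Bandits: Rare Items Can Disconnect the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller in a multinomial logit (MNL) bandit may want both low regret and accurate estimates of all pairwise customer preferences. Recent work summarizes this trade-off by a product law: error times the square root of regret is $\widetilde\Theta(\sqrt N)$ when the attraction range $[\delta,V]$ is fixed. We determine the trade-off in all parameters. Consider $N\ge3$ items, capacity $K\ge2$, $\delta\le1/2$, $V\ge1$, horizon $T$, and a regret budget $B\le T$ exceeding four times the minimax regret. Up to universal constants, the square of the optimal worst-case error is

$$\min\left\{1,\ \frac{N\log N}{B}+\frac{(N-K)\log (N-K)}{K\delta B}+\frac{\log N}{\delta\,(B+T/(KV))}\right\}.$$

The last term comes from the finite horizon and breaks the product law. With no capacity constraint and $\delta\ll1/N$, the frontier can consist of two hyperbolas separated by a plateau, on which regret grows by a factor $1/(N\delta)$ without improving the order of the error. The same happens at every capacity $K\ge2$ if $\delta\ll1/K$ and an optimal assortment fills at most half the display. Finally, on catalogs with only two unknown attractions, every suitably normalized concave precision curve occurs as a frontier.

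## 1 Introduction

A seller who experiments with assortments pays for information with lost revenue. Simchi-Levi & Wang (2025) formalized this exchange for multi-armed bandits through the product of estimation error and the square root of regret. Anonymous (2025) carries the approach to capacitated MNL bandits, where the product has order $\widetilde\Theta(\sqrt N)$ and an explore-first algorithm attains it.

That paper also treats the pairwise preferences $p_{ij}=v_i/(v_i+v_j)$ for attractions $v_i\in[\delta,V]$. Its Pareto-optimality guarantee regards $\delta$ and $V$ as constants, and its upper and lower bounds differ by a factor of about $V^5/\delta^2$. Yet $\delta$ is naturally small. If a display of $K$ items converts at most half of the customers, one of those items has attraction at most $1/K$. This leaves two questions:

> *(i) How much regret does it take to learn preferences among rarely purchased items?*
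>
> *(ii) Does a single product of error and regret still describe the Pareto frontier?*

We answer the first up to universal constants and the second in the negative. A rare item can be studied cheaply next to the best-sellers, but they draw away nearly all of its customers. Once the horizon is used up in this way, further accuracy requires removing the best-sellers, which is far more expensive.

### 1.1 Our Contributions

**Matching bounds in every parameter.** Theorems 3.1 and 4.1 prove the formula in the abstract, including its logarithms. They also cover instances whose optimal assortment has at most $k\le K$ items. The algorithm uses a regret minimizer as a black box.

**A plateau in the frontier.** In the regimes described in the abstract, the set of Pareto-optimal regret rates can be disconnected, and the product differs polynomially between its two pieces (Corollaries 4.2 and 4.3). On such an example, the explore-first algorithm is dominated at every setting of its parameter. For a small enough target error, lengthening the horizon by a constant factor can *reduce* the required total regret by a factor of order $1/(K\delta)$ (Corollary 4.4).

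**Arbitrary concave frontiers.** Theorem 5.1 realizes any normalized concave precision curve on a catalog with two unknown attractions. In particular, error can decay as $B^{-\gamma}$ over a polynomial range of budgets, for any $\gamma\in(0,1/2]$.

Table 1: Preference error times $\sqrt{\text{regret}}$. Our rows assume the conditions of the abstract and a minimum there smaller than 1.

| Reference | Regime | Product |
|---|---|---|
| Anonymous (2025), Theorem 5.1 | upper bound | $\widetilde O(V^3\delta^{-2}\sqrt N)$ |
| Anonymous (2025), Lemma D.1 | lower bound | $\Omega(V^{-2}\sqrt N)$ |
| This work | $K\le N/2$ | $\Theta\big(\sqrt{(1+\frac1{K\delta})N\log N}\big)$ |
| This work | $K=N$, $N\delta\le1$, $B\le\delta T/V$ | $\Theta(\sqrt{N\log N})$ |
| This work | $K=N$, $N\delta\le1$, $B\ge T/(NV)$ | $\Theta(\sqrt{\delta^{-1}\log N})$ |

### 1.2 Related Works

**Regret and estimation.** Product criteria for Pareto optimality appear in Simchi-Levi & Wang (2025) and, for combinatorial bandits, in Xie et al. (2026). Zuo & Qin (2025) introduced the question for MNL bandits. The current version of their paper studies the oracle variance frontier at a fixed instance, proves its convexity and a small-budget inverse law, and obtains minimax exponents for two products. Our results concern the finite-horizon minimax frontier. For fixed $N,\delta,V$, our formula agrees with the square-root law in these works.

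**Exploring rare products.** In a Bayesian model with an infinite horizon, Baek et al. (2026) show that a new product should be displayed with the top incumbents. They use the fact that the expected number of no-purchases per purchase of that product does not depend on the assortment. The cheap branch of our frontier uses the same mechanism, and the plateau marks where a finite horizon exhausts it.

**Learning MNL models.** Estimating attractions by counting no-purchases is due to Agrawal et al. (2019); see also Saha & Gaillard (2024). With no regret constraint, Chierichetti et al. (2026) learn an MNL to accuracy $\eta$ from $O(N\log N/\eta^2)$ pair queries. Our subroutine for popular items is a simple case of their sort-and-cluster method. Their oracle always chooses from the queried pair, whereas our customers almost always decline a pair of rare items.

### 1.3 Notations

The symbols $c,C,C_1$ denote positive universal constants, and $c,C$ may change between occurrences. The notations $O$ and $\asymp$ hide only universal constants, while a tilde also hides logarithms. We write $v(S)=\sum_{i\in S}v_i$, $x^+=\max\{x,0\}$ and $0\log0=0$.

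## 2 Preliminaries

**Model.** In each of $T$ rounds, the seller offers a set $S_t\subseteq[N]$ with $|S_t|\le K$. The customer picks $i\in S_t\cup\{0\}$ with probability $v_iq(S_t)$, where $v_0=1$ and $q(S)=1/(1+v(S))$ is the no-purchase probability. Revenues $r_i\in[0,1]$ are known and attractions are unknown. Let $R(S)=q(S)\sum_{i\in S}r_iv_i$ and $R^\star=\max_{|S|\le K}R(S)$. The two objectives are

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(R^\star-R(S_t)\big),\qquad e_T=\mathbb E\max_{i,j\in[N]\cup\{0\}}|\widehat p_{ij}-p_{ij}|.$$

**Assumption 2.1.** $N\ge3$, $2\le K\le N$, $1\le k\le K$, $0<\delta\le1/2$ and $V\ge1$.

Let $\mathcal E_k$ consist of the instances with $\mathbf v\in[\delta,V]^N$ that have an optimal assortment of at most $k$ items. The class of Anonymous (2025) is $\mathcal E_K$. The frontier is

$$e^\star(B)=\inf\Big\{\sup_{\mathcal E_k}e_T\ :\ \sup_{\mathcal E_k}\mathrm{Reg}_T\le B\Big\},$$

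with the infimum over policy-estimator pairs. Put

$$m=N-K,\qquad s=K-k,\qquad F=\frac{T}{kV},$$

$$\Psi(B)=\frac{N\log N}{B}+\frac{m\log m}{\delta(KB+sF)}+\frac{\log N}{\delta(B+F)}.$$

**Regret per no-purchase.** Let $a_i=v_i(r_i-R^\star)$ and $g(S)=R^\star-\sum_{i\in S}a_i$. Expanding the definitions gives

$$R^\star-R(S)=q(S)g(S),\qquad |a_i|\le v_i,\qquad \sum_{i\in S}a_i^+\le1\quad\text{if }|S|\le K.\tag{1}$$

The last inequality follows from $g\ge0$ on the feasible set $\{i\in S:a_i>0\}$.

## 3 Fundamental Limits of Preference Estimation

**Theorem 3.1.** *Under Assumption 2.1, for every $T$ and $B>0$,*

$$e^\star(B)\ge c\min\{1,\sqrt{\Psi(B)}\}.$$

Each term of $\Psi$ reflects a different limit.

- **Purchases.** Every item must be bought many times, and each purchase can cost constant regret.
- **Display space.** At least $m$ items are left out of every display. Showing them requires a spare slot or the removal of a profitable item.
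- **Time.** A rare item is bought about $\delta$ times per no-purchase during its display. With $k$ best-sellers on display, there are only about $F$ no-purchases. Each additional one costs constant regret.

The proof, in Appendix A, derives all three from one construction.

## 4 An Optimal Algorithm

Call $B\in(0,T]$ *admissible* if some policy $\pi_0$ offers at most $k$ items per round and has regret at most $B/4$ on all of $\mathcal E_k$. For $k=K$, every $B\le T$ above four times the minimax regret is admissible. For any $k$, the regret bound of Agrawal et al. (2019, Theorem 4), applied with capacity $k$, shows that every $B\in[B_0,T]$ is admissible, where

$$B_0=C\big(\sqrt{VNT\log (NT)}+NV\log^2(NT)\big).$$

### 4.1 An Experiment Around an Incumbent Assortment

Fix a set $\widehat S$ with $|\widehat S|\le k$ and an accuracy $\eta$. A preliminary stage identifies a set $\mathcal L$ of *light* items and estimates the other attractions. Light items are then measured in blocks.

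A *block* $(H,G,n)$ lasts until $\lceil2n/\delta\rceil$ no-purchases have occurred. Each round offers $H$ together with the items of $G\cap\mathcal L$ bought fewer than $n$ times in this block. For $j\in G\cap\mathcal L$, let $Z_j$ count the block's no-purchases before the $n$-th purchase of $j$, or all of them if that purchase never occurs. Set $\widehat v_j=n/\max\{Z_j,1\}$.

**Algorithm 1: experiment$(\widehat S,\eta)$**

1. Obtain $\mathcal L$ and $(\widehat v_i)_{i\notin\mathcal L}$ from Lemma B.1.
2. Fix $A\supseteq\widehat S$ with $|A|=K$, and choose $(H_0,H_1,b)$ from the table below.
3. Run the block $(H_0,A,n_1)$ with $n_1=\lceil C\eta^{-2}\log N\rceil$.
4. If $m\ge2$, split $[N]\setminus A$ into $\lceil m/b\rceil$ groups of size at most $b$. For each group $G$, run $(H_1,G,n_2)$ with $n_2=\lceil C\eta^{-2}\log m\rceil$. If $m=1$, use the variant in Appendix B.2.
5. Return the preferences computed from $\widehat{\mathbf v}$.

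| Mode | Condition | $H_0$ | $H_1$ | $b$ |
|---|---|---|---|---|
| I | $B\ge F$ | $\varnothing$ | $\varnothing$ | $K$ |
| II | $B<F$, $KB\le sF$ | $\widehat S$ | $\widehat S$ | $s$ |
| III | $B<F$, $KB>sF$ | $\widehat S$ | $\widehat S\setminus D$ | $\min\{m,K\}$ |

In Mode III, $D$ is a uniformly random $b$-subset of $A$. In every mode, all offers have at most $K$ items.

### 4.2 Attaining the Frontier

The full policy runs $\pi_0$ for $\lceil T/2\rceil$ rounds and draws $\widehat S$ uniformly from the offers made in those rounds. It then repeats Algorithm 1 at geometrically spaced accuracies and offers $\widehat S$ in any remaining rounds. Appendix B gives the details and proves the following.

**Theorem 4.1.** *Under Assumption 2.1, every admissible $B$ satisfies*

$$e^\star(B)\le C\min\{1,\sqrt{\Psi(B)}\}.$$

When $k=K\le N/2$, we have $\Psi(B)\asymp(1+\frac1{K\delta})N\log N/B$. The product law then holds, with a constant that does not depend on $V$. When the display has room to spare, the shape changes.

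**Corollary 4.2 (Plateau).** *Suppose $K\delta\le1$, and either $k=K=N$ or $k=\lfloor K/2\rfloor$. For admissible $B$, $e^\star(B)^2\asymp\min\{1,\Psi(B)\}$, where*

$$\Psi(B)\asymp N\log N\times\begin{cases}1/B,&B\le\delta T/V,\\ V/(\delta T),&\delta T/V\le B\le T/(KV),\\ 1/(K\delta B),&B\ge T/(KV).\end{cases}$$

For the next statement, let $N\to\infty$ and compare pairs by the exponents of $N$ in their worst-case regret and error.

**Corollary 4.3 (Disconnected frontier).** *Let $k=K=N$, $V=1$, $\delta=N^{-2}$ and $T=N^8$. The Pareto-optimal regret exponents above $9/2$ form exactly the set*

$$(9/2,\,6]\ \cup\ (7,\,8].$$

*The product $e^\star(B)\sqrt B$ is $\widetilde\Theta(\sqrt N)$ on the first piece and $\widetilde\Theta(N)$ on the second. Algorithm 2 of Anonymous (2025) is dominated for every $\alpha\in[0,1/2]$.*

**Corollary 4.4 (A longer horizon lowers total regret).** *In the setting of Corollary 4.2, let $B_\varepsilon=\varepsilon^{-2}N\log N$ and $T_\varepsilon=VB_\varepsilon/\delta$. For all sufficiently small $\varepsilon$, depending on $N,\delta,V$:*

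*(i) If $T\le cT_\varepsilon$, worst-case error $\varepsilon$ requires worst-case regret at least $cB_\varepsilon/(K\delta)$.*

*(ii) If $T=\lceil CT_\varepsilon\rceil$, worst-case error $\varepsilon$ is attainable with regret $O(B_\varepsilon)$.*

Part (i) is not vacuous: error $\varepsilon$ is attainable at $T=\lfloor cT_\varepsilon\rfloor$ once $KV$ exceeds a universal constant. The corollaries are proved in Appendix C.

## 5 Extension: Arbitrary Concave Frontiers

For a fixed revenue vector and a smaller class of attractions, many more shapes occur.

**Theorem 5.1.** *Let $K=N\ge3$ and $0<\delta\le1/2$. Let $\phi$ be continuous, concave and nondecreasing on $[0,1]$, with $\phi(0)=1/(N-1)$ and $\phi(1)=1$. There is a revenue vector $\mathbf r\in[0,1]^N$ for which the frontier of the class*

$$v_1=\dots=v_{N-2}=1,\qquad v_{N-1},v_N\in[\delta,2\delta]$$

*satisfies, for every $T$ and $0\le B\le T$,*

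$$e^\star(B)\asymp\min\left\{1,\frac1{\sqrt{\delta T\,\phi(B/T)}}\right\}.$$

For example, take $\phi(z)=(1+(N-2)z^{2\gamma})/(N-1)$ with $0<\gamma\le1/2$, and suppose $\delta T\ge N$. Then $e^\star(B)\asymp(\delta T)^{-1/2}(B/T)^{-\gamma}$ throughout $N^{-1/(2\gamma)}\le B/T\le1$. The proof, in Appendix D, shapes the revenue-ordered efficient sets of Talluri & van Ryzin (2004).

## 6 Conclusions

We determined the regret–preference frontier up to universal constants for $K\ge2$ and all admissible budgets. It is governed by purchases, display space and time, and the time constraint can disconnect it. The results do not determine the smallest feasible regret, and they do not cover $K=1$.

## A Proofs for Section 3

### A.1 Few Purchases Force Large Error

**Lemma A.1.** *Let $J\subseteq[N]$ have size $n\ge2$, and let $u,P>0$. Fix all revenues and the attractions outside $J$, and let each $v_j$, $j\in J$, range over $[u,2u]$. Suppose a policy makes at most $nP$ expected sales from $J$ on every such instance. Then every estimator has worst-case error at least $c\min\{1,\sqrt{\log n/P}\}$ on this family.*

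*Proof.* Put $\eta^2=\min\{1,\log n/(4P)\}$. Fix $j_0\in J$ with $v_{j_0}=u$. Draw the other $n-1$ attractions in $J$ independently and uniformly from $\{u,(1+\eta)u\}$.

We use the exponential augmentation of Caron & Doucet (2012). In round $t$, also reveal an exponential variable $\tau_t$ with rate $1+v(S_t)$, conditionally independent of the choice. This can only help the estimator. Choice $i$ and time $\tau$ have joint density $v_ie^{-(1+v(S_t))\tau}$.

Let $X_j$ count the purchases of $j$, and let $Y_j=\sum_t\tau_t\mathbf 1\{j\in S_t\}$. The likelihood is proportional to $\prod_jv_j^{X_j}e^{-v_jY_j}$. Hence the unknown attractions are independent under the posterior, even though the policy is adaptive. Also, $\mathbb E_{\mathbf v}X_j=v_j\mathbb E_{\mathbf v}Y_j$.

Let $v_j'$ be the other possible value of $v_j$, and set $x=v_j'/v_j$. The log-likelihood ratio of $v_j$ against $v_j'$ is $\Lambda_j=-X_j\log x+(v_j'-v_j)Y_j$. Since $x\ge1/2$ and $|x-1|\le\eta$,

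$$\mathbb E_{\mathbf v}\Lambda_j=(x-1-\log x)\,\mathbb E_{\mathbf v}X_j\le\eta^2\,\mathbb E_{\mathbf v}X_j.$$

Moreover, $\mathbb E_{\mathbf v}e^{-\Lambda_j}=1$ gives $\mathbb E_{\mathbf v}(-\Lambda_j)^+\le1/e$. Thus $\mathbb E|\Lambda_j|\le\eta^2\mathbb EX_j+1$. The average $\bar\Lambda$ of the $n-1$ values $|\Lambda_j|$ therefore satisfies

$$\mathbb E\bar\Lambda\le2\eta^2P+1\le\tfrac12\log n+1.$$

With probability at least $1/2$, we have $\bar\Lambda\le\log n+2$. Each $|\Lambda_j|$ is a function of the data, and any guess of $v_j$ has posterior error probability at least $e^{-|\Lambda_j|}/2$. On the event above, Jensen's inequality shows that these probabilities sum to at least

$$\frac{n-1}{2}e^{-\bar\Lambda}\ge\frac{e^{-2}}4.$$

By posterior independence, some guess is wrong with overall probability at least $\frac12(1-\exp(-e^{-2}/4))>1/70$.

The two possible values of $p_{jj_0}$ differ by at least $\eta/6$. Guessing by the value nearest to $\widehat p_{jj_0}$ shows that the error is at least $\eta/12$ with probability at least $1/70$. ∎

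### A.2 Proof of Theorem 3.1

Fix $1\le h\le\min\{k,N-2\}$ and $u\in\{\delta,1/2\}$. Give $h$ *best-sellers* revenue 1 and attraction $V$. Give the remaining set $J$ revenue 0 and attractions in $[u,2u]$. Offering exactly the best-sellers is optimal, so these instances belong to $\mathcal E_k$.

Here $R^\star=hV/(1+hV)\ge1/2$, and each best-seller has $a_i=R^\star/h$. If $S_t$ omits $y_t$ best-sellers, then

$$g(S_t)=R^\star\big(y_t/h+v(S_t\cap J)\big).$$

Write $q_t=q(S_t)$. By (1), any policy with regret at most $B$ satisfies

$$\mathbb E\sum_tq_t\,v(S_t\cap J)\le2B,\qquad \mathbb E\sum_tq_ty_t\le2hB.\tag{2}$$

Since $R(S)\le1-q(S)$, it also satisfies

$$\mathbb E\sum_tq_t\le B+\frac T{hV}.\tag{3}$$

The first expectation in (2) is the expected number of sales from $J$. We apply Lemma A.1 three times.

**Purchases.** Take $h=1$ and $u=1/2$. By (2), the lemma applies with $n=N-1$ and $P=2B/(N-1)$. This gives the first term of $\Psi$.

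**Display space.** The second term vanishes unless $m\ge2$. In that case, take $h=k$ and $u=\delta$. The capacity constraint gives $|S_t\cap J|\le s+y_t$. By (2) and (3), expected sales from $J$ are at most

$$2\delta\big(s(B+F)+2kB\big)\le4\delta(KB+sF).$$

Since $n=N-k\ge m$, this gives the second term.

**Time.** Take $h=\min\{k,\lfloor N/2\rfloor\}\ge k/3$ and $u=\delta$. By (3), the lemma applies with $P=2\delta(B+3F)$. Since $n\ge\max\{2,N/2\}$, we have $\log n\ge\frac12\log N$. This gives the third term.

The largest of the three terms is at least $\Psi(B)/3$. ∎

## B Proof of Theorem 4.1

We repeatedly use the following inequality. For nonnegative numbers with $x+y>0$ and $\hat x+\hat y>0$,

$$\left|\frac{\hat x}{\hat x+\hat y}-\frac{x}{x+y}\right|\le\frac{\max\{|\hat x-x|,|\hat y-y|\}}{\hat x+\hat y}.\tag{4}$$

It follows from $\hat xy-x\hat y=(\hat x-x)y-x(\hat y-y)$.

### B.1 Heavy Items

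We use the ranking theorem of Falahatgar et al. (2018). Suppose the comparison probabilities of $n$ items satisfy strong stochastic transitivity and the stochastic triangle inequality, as MNL preferences do. Then $O(n\log n/\gamma^2)$ adaptive comparisons produce, with probability at least $1-1/n$, an ordering in which no item beats an earlier item with probability above $1/2+\gamma$.

**Lemma B.1.** *For $0<\eta\le1/200$, a procedure using at most $C\eta^{-2}N\log N$ rounds outputs $\mathcal L\subseteq[N]$ and positive numbers $(\widehat v_i)_{i\notin\mathcal L}$, with $\widehat v_0=1$, such that with probability at least $0.95$:*

*(i) $v_j\le2$ for $j\in\mathcal L$, and $v_i\ge1/2$ for $i\notin\mathcal L$.*

*(ii) The resulting preferences among items outside $\mathcal L$, including $0$, have error at most $12\eta$.*

*Proof.* Offer each singleton $\lceil C\log N\rceil$ times. Put an item in $\mathcal L$ if it sells in at most half of these rounds. Hoeffding's inequality gives (i) with probability $0.99$. Call the other items *heavy*. If there are none, we are done.

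To compare two heavy items, offer the pair until one is bought. Given (i), this takes at most two rounds in expectation. To compare a heavy item with $0$, offer it alone once.

Apply the ranking theorem with $\gamma=1/6$. If necessary, pad the list to 100 entries with copies, comparing copies of the same item by a fair coin. Discard the copies afterwards and append $0$. With probability $0.99$, $v_j\le2v_i$ whenever $j$ follows $i$.

Scan this list, starting with its first item as the *anchor* and giving it weight $\widehat w=1$. Compare each later item $i$ with the current anchor $\kappa$ a total of $\lceil C\eta^{-2}\log N\rceil$ times. The map from win probability to odds is Lipschitz on $[0,2/3]$. So with probability $0.99$, all the ratios $\rho_i=v_i/v_\kappa\le2$ receive estimates $\widehat\rho_i\in[\eta,2]$ with error at most $\eta$. Set $\widehat w_i=\widehat\rho_i\widehat w_\kappa$, and make $i$ the new anchor if $\widehat\rho_i\le1/4$. At the end, output $\widehat v_i=\widehat w_i/\widehat w_0$.

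Let $i$ precede $j$, and let $\kappa$ be the anchor just after $i$ is processed. The ratio $\widehat w_i/\widehat w_\kappa$ is at least $1/4$ and has error at most $\eta$. The ratio $\widehat w_j/\widehat w_\kappa$ is $\widehat\rho_j$ times a product of $d\ge0$ anchor ratios. Each anchor ratio is at most $1/2$, both in truth and in estimate. That product has error at most $d2^{1-d}\eta\le\eta$, so $\widehat w_j/\widehat w_\kappa$ has error at most $3\eta$. Now (4) gives (ii).

Finally, stop with an arbitrary output if $C\eta^{-2}N\log N$ rounds elapse. By Markov's inequality, this adds at most $0.01$ to the failure probability. ∎

### B.2 One Experiment

**Lemma B.2.** *Let $0<B\le T$, $\eta\in(0,1]$, $|\widehat S|\le k$ and $\Delta=R^\star-R(\widehat S)$. Put $\lambda=\Psi(B)/\eta^2$. For a universal $C_1\ge1$, there is an experiment that stops within $C_1T\lambda$ rounds, has expected regret at most $C_1(B+T\Delta)\lambda$, and has maximum preference error at most $\eta$ with probability at least $3/4$.*

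*Proof.* We show that for $\eta\le1/200$, Algorithm 1 has expected duration $O(T\lambda)$, expected regret $O((B+T\Delta)\lambda)$, and error $O(\eta)$ with probability at least $0.9$. Stopping it at ten times the duration bound loses at most $0.1$ in probability and cannot increase regret. Rescaling $\eta$ then proves the lemma. Assume first that $m\ne1$.

**Accuracy.** Fix a block with quota $n$ and a light item $j$ measured in it. Among rounds in which $j$ is offered and the choice lies in $\{j,0\}$, the choices are independent, and each equals $j$ with probability $v_j/(1+v_j)$. Extend this sequence by independent draws, and let $Z_j^\infty$ count its zeros before the $n$-th $j$.

This count is a sum of $n$ independent geometric variables $W$ with mean $1/v_j$. For $v_j\le2$, we have $\mathbb P(v_jW\ge t)\le e^{-t/2}$. Bernstein's inequality gives

$$\mathbb P\big(|v_jZ_j^\infty/n-1|>\eta\big)\le2e^{-cn\eta^2}.\tag{5}$$

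Outside this event, $Z_j^\infty<2n/\delta$, so $Z_j=Z_j^\infty$ and $\widehat v_j$ has relative error at most $2\eta$. By the choices of $n_1$ and $n_2$, this holds for all light items with probability at least $0.98$.

Preferences between light items then have error $O(\eta)$ by (4). For $i\notin\mathcal L$, Lemma B.1 gives $p_{i0}\ge1/3$ and $\widehat p_{i0}\ge1/4$. Hence

$$|1/\widehat v_i-1/v_i|=|1/\widehat p_{i0}-1/p_{i0}|=O(\eta).$$

For light $j$, the quantities $v_j$ and $1/v_i$ are at most 2 and have error $O(\eta)$. Thus $p_{ij}=1/(1+v_j/v_i)$ also has error $O(\eta)$.

**Cost of a block.** The following bounds hold for any output of step 1. Consider a block with $\ell$ no-purchases, so that $\mathbb E\sum_tq(S_t)=\ell$. Let $X$ count its sales outside $H$. Its expected duration is $(1+v(H))\ell+\mathbb EX$. By (1),

$$R^\star-R(S_t)\le q(S_t)g(H)+q(S_t)v(S_t\setminus H),$$

so its expected regret is at most $g(H)\ell+\mathbb EX$.

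The quotas bound the total of $X$ over all blocks by $Nn_1=O(B\lambda)$. Step 1 also takes $O(B\lambda)$ rounds.

**Total cost.** Let $\ell_i=\lceil2n_i/\delta\rceil$, with $\ell_2=0$ if $m=0$. The definition of $\Psi$ gives

$$\ell_2\le\ell_1=O((B+F)\lambda),\qquad m\ell_2=O((KB+sF)\lambda).$$

The blocks contain $Z\le2\ell_1+m\ell_2/b$ no-purchases in total, where the last term is omitted if $m=0$.

- In Mode I, $sF\le KB$, so $Z=O(B\lambda)$. As $H=\varnothing$, both duration and regret are $O(B\lambda)$.
- In Mode II, $m\ell_2=O(sF\lambda)$, so $Z=O(F\lambda)$.
- In Mode III, $m\ell_2=O(KB\lambda)$. Since $m/b\le1+m/K$, again $Z=O(F\lambda)$.

In the last two modes, $1+v(H)\le2kV$, so the expected duration is $O(T\lambda)$. Also, $g(\widehat S)\le2kV\Delta$, so $g(\widehat S)Z=O(T\Delta\lambda)$.

It remains to charge the removal of $D$ in Mode III. By (1),

$$\mathbb E\,g(\widehat S\setminus D)\le g(\widehat S)+\mathbb E\sum_{i\in D}a_i^+\le g(\widehat S)+\frac bK.$$

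The additional regret is at most $\lceil m/b\rceil\ell_2b/K\le2m\ell_2/K=O(B\lambda)$.

**The case $m=1$.** Let $j$ be the item outside $A$. Nothing is needed if $j$ is heavy. In Modes I and II, run the block $(H_0,\{j\},n_1)$, which obeys the same bounds as step 3.

In Mode III, choose $d\in A\cap\mathcal L$ with the largest $Z_d$ from step 3. If there is no such item, choose any $d\in A$ and put $Z_d=0$. Run the block $(\widehat S\setminus\{d\},\{j\},n_1)$, but with $\ell=n_1+Z_d\le2\ell_1$ no-purchases. For each $i\in A\cap\mathcal L$, we have $\mathbb E[v_iZ_i]\le\mathbb E[v_iZ_i^\infty]=n_1$. Since $a_d^+\le\min\{1,v_d\}$, removing $d$ costs

$$\mathbb E[\ell a_d^+]\le n_1+\mathbb E\sum_{i\in A\cap\mathcal L}v_iZ_i\le Nn_1=O(B\lambda).$$

If $j$ reaches its quota, estimate it as before. Otherwise, set $\widehat v_j=X_j/\ell$, where $X_j$ counts the occurrences of $j$ before the $\ell$-th zero of its sequence. Given $\ell$, this variable has mean $v_j\ell$ and variance at most $3v_j\ell$. So $|X_j-v_j\ell|\le\sqrt{300v_j\ell}$ with probability at least $0.99$.

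Outside the event in (5), missing the quota implies $v_j\ell\le v_jZ_j^\infty\le2n_1$. Hence $|\widehat v_j-v_j|=O(\eta n_1/\ell)$. On the accuracy events above, $n_1/\ell\le2v_i$ for every $i\ne j$. Thus the error in $v_j$ is $O(\eta v_i)$ for every $i\neq j$, including $i=0$. The preceding bounds on the preferences still apply. ∎

### B.3 The Full Policy

Set $\varepsilon^2=100C_1\Psi(B)$. If $\varepsilon>1$, run $\pi_0$ throughout and estimate every preference by $1/2$. Assume now that $\varepsilon\le1$, which implies $T\ge2$.

Run $\pi_0$ for $\lceil T/2\rceil$ rounds and draw $\widehat S$ uniformly from these offers. This phase has regret at most $B/4$, and $\mathbb E\Delta\le B/(2T)$.

Let $\eta_l=2^l\varepsilon$, and let $L$ be the largest integer with $\eta_L\le1$. For $l=0,\dots,L$, run Lemma B.2 independently $12(l+1)$ times at accuracy $\eta_l$. Since $\sum_l12(l+1)4^{-l}<22$, these runs use at most $0.22T\le\lfloor T/2\rfloor$ rounds. Offer $\widehat S$ in the remaining rounds. Total regret is at most

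$$\frac B4+0.22\,(B+T\,\mathbb E\Delta)+\frac T2\,\mathbb E\Delta\le B.$$

Let $\bar{\mathbf p}^{(l)}$ be the coordinatewise median of the outputs at level $l$. Say that level $l$ *fails* if this median has error above $\eta_l$. By Hoeffding's inequality, this has probability at most $e^{-1.5(l+1)}\le4^{-l-1}$.

Start with $\widetilde{\mathbf p}^{(L+1)}\equiv1/2$. For $l=L,\dots,0$, obtain $\widetilde{\mathbf p}^{(l)}$ by clipping each coordinate of $\bar{\mathbf p}^{(l)}$ to within $\eta_{l+1}$ of $\widetilde{\mathbf p}^{(l+1)}$. Output $\widetilde{\mathbf p}^{(0)}$.

Clipping to an interval that contains the truth cannot increase error. By induction, $\widetilde{\mathbf p}^{(l)}$ has error at most $\eta_l$ if no level from $l$ upward fails. If $l$ is the highest failing level, the final error is at most $\eta_{l+1}+\sum_{i\le l}\eta_{i+1}\le6\cdot2^l\varepsilon$. Therefore

$$e_T\le\varepsilon+\sum_{l\ge0}6\cdot2^l\varepsilon\cdot4^{-l-1}=4\varepsilon.\qquad∎$$

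## C Proofs of the Corollaries

**Corollary 4.2.** In both cases,

$$\Psi(B)\asymp\frac{N\log N}{B}+\frac{N\log N}{\delta(KB+T/V)}.\tag{6}$$

For $k=K=N$, this is immediate. For $k=\lfloor K/2\rfloor$, we have $sF\asymp KF\asymp T/V$ and $m\log m+K\log N\asymp N\log N$. Comparing the terms of (6) gives the three regimes. ∎

**Corollary 4.3.** Here $B_0=\widetilde O(N^{9/2})$. For $9/2<\beta\le8$, Corollary 4.2 gives

$$e^\star(N^\beta)^2\asymp N^{-\zeta(\beta)}\log N,\qquad \zeta(\beta)=\max\{\min\{\beta-1,5\},\ \beta-2\}.$$

Theorem 3.1 shows that smaller budgets cannot attain these error exponents. An exponent $\beta$ is therefore Pareto optimal exactly when $\zeta(\beta)$ exceeds $\zeta$ at every smaller argument. This gives the stated set and products.

When $K=N$, the algorithm of Anonymous (2025) offers $[N]$ for $T_e=\lceil N^\beta\rceil$ rounds, where $\beta=8-7\alpha$. Its estimator uses only those rounds. For $\mathbf v=(1,\dots,1)$ and $\mathbf r=(1,0,\dots,0)$, its regret is at least $T_e/4$.

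On the family of Appendix A.2 with $h=\lfloor N/2\rfloor$ and $u=\delta$, Lemma A.1 applies to those rounds with $P=2\delta T_e/h$. Its worst-case squared error is thus at least $cN^{3-\beta}\log N$. Our policy with budget $\max\{N^\beta,B_0\}$ has squared error $O(N^{2-\beta}\log N)$ and no larger regret exponent. ∎

**Corollary 4.4.** For small $\varepsilon$, Theorem 3.1 and (6) imply $KB+T/V\ge c'B_\varepsilon/\delta$ for a universal $c'>0$. If $T\le c'T_\varepsilon/2$, this proves (i).

At $T=\lceil CT_\varepsilon\rceil$, we have $B_0=o(B_\varepsilon)$ as $\varepsilon\to0$. So $B=CB_\varepsilon$ is admissible, and (6) gives $\Psi(B)=O(\varepsilon^2/C)$. Theorem 4.1 proves (ii) for large enough $C$.

For the remark following the corollary, take $B=T=\lfloor cT_\varepsilon\rfloor$. This budget is admissible for small $\varepsilon$, and (6) gives $\Psi(B)=O(\varepsilon^2/(KV))$. ∎

## D Proof of Theorem 5.1

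**Construction.** Let $\psi(z)=\phi(z)+z$. Concavity gives $\phi(z)\ge z$, so $\phi\le\psi\le2\phi$. Let $f$ be the inverse of $\psi$, restricted to $[1/(N-1),1]$. It is convex, increasing and 1-Lipschitz, and it vanishes at the left endpoint.

The function $\Gamma(w)=wf(1/w)$ is convex and nonnegative on $[1,N-1]$, with $\Gamma(N-1)=0$. It is therefore nonincreasing. Put $\theta=f(1)$ and define

$$r_j=\theta+\Gamma(j)-\Gamma(j+1)\quad(j\le N-2),\qquad r_{N-1}=r_N=\theta.$$

These revenues are nonincreasing and nonnegative, and $r_1=2(f(1)-f(1/2))\le1$.

If $S$ contains $j$ of the first $N-2$ items, telescoping gives

$$\theta-R(S)=q(S)\Big(\theta-\sum_{i\in S}v_i(r_i-\theta)\Big)\ge q(S)\,\Gamma(j+1),$$

with equality when those items are $1,\dots,j$. Hence $R^\star=\theta$. Write $x=1/(j+1)$, so that $x/3\le q(S)\le x$. The per-round regret of $S$ is at least $f(x)/3$, and it is at most $f(x)$ in the equality case.

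**Lower bound.** Let $z=B/T$, and let $\bar x$ be the expected average of $x$ over the rounds. Jensen's inequality gives $f(\bar x)\le3z$. If $3z\le1$, then $\bar x\le\psi(3z)\le3\psi(z)\le6\phi(z)$. Otherwise, $\bar x\le1\le3\phi(z)$. Each rare item is thus bought at most $12\delta T\phi(z)$ times in expectation. Apply Lemma A.1 with $n=2$.

**Upper bound.** Choose the least $j\ge0$ with $x=1/(j+1)\le\phi(z)$. Then $j\le N-2$, $x\ge\phi(z)/2$ and $f(x)\le z$. Offering $[j]\cup\{N-1,N\}$ in every round has regret at most $B$.

The counts of the choices $0$, $N-1$ and $N$ are binomial, with means at least $\mu=\delta Tx/3$. Their largest relative deviation $\xi$ satisfies $\mathbb E\xi\le3/\sqrt\mu$. Estimate each rare attraction by its count divided by the no-purchase count, and use $1/2$ for any undefined preference. When $\xi\le1/2$, both attractions have relative error at most $4\xi$, so the preference error is $O(\xi)$. The error is always at most 1. Hence $e_T\le C\min\{1,\mu^{-1/2}\}$, as required. ∎
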